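\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mJ}{\mathcal{J}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mO}{\mathcal{O}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mV}{\mathcal{V}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Taylor Expansions of the Value Function of a Bilinear Control Problem on the Space of Finite-Cost States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An infinite-horizon bilinear optimal control problem with quadratic cost and finitely many controls is studied for an arbitrary $C_0$-semigroup on a Hilbert space. The control vector fields are assumed to take values in the space $X$ of initial states that have finite cost for the linearized problem. Under this assumption alone, without parabolicity or exponential stabilizability, the Taylor series of the value function converges geometrically on a ball of $X$ with explicit radius. In general this radius cannot be enlarged by a factor greater than two. Within three quarters of the radius, the associated polynomial feedback laws approach the optimal cost geometrically as the degree increases. The degree can be kept constant in time if the linearized system is exponentially stabilizable or the control is purely multiplicative; otherwise it is increased logarithmically in time. For a Fokker-Planck equation, smallness is needed only in a weighted $H^{-1}$ norm. On a bounded interval, with an equilibrium density whose reciprocal is integrable and a large enough control weight, every initial probability measure is covered.
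\end{abstract}

{\em Keywords:} Value function, bilinear control systems, finite-cost space, radius of convergence, polynomial feedback laws, Fokker-Planck equation.

{\em AMS Classification:} 49J20, 49N35, 93C25, 93D15.

\section{Introduction}

This article is concerned with the stabilization problem
\begin{align}
\mV(y_0)=\inf_{u\in L^2(0,\infty;\R^m)}\ &\frac12\int_0^\infty\|y(t)\|_Y^2\dd t+\frac\alpha2\int_0^\infty|u(t)|^2\dd t,\label{eq:P}\\
\text{where: }\ &\dot y=Ay+\sum_{j=1}^m(N_jy+B_j)u_j,\qquad y(0)=y_0.\label{eq:state}
\end{align}
Here $A$ generates a $C_0$-semigroup on a real Hilbert space $Y$, the operators $N_j$ may be unbounded, and $\alpha>0$. We ask for which systems and for which $y_0$ the value function $\mV$ is approximated by its Taylor polynomials $\mV_p$ at the origin, and how well the feedback laws $\bu_p$ derived from them perform.

Breiten, Kunisch, and Pfeiffer \cite{BKP19} constructed $\mV_p$ for parabolic systems on a Gelfand triple $V\subset Y\subset V^*$ with exponentially stabilizable linearization. Their main theorem states that $|\mV(y_0)-\mV_p(y_0)|$ and the excess cost of $\bu_p$ are $\mO(\|y_0\|_Y^{p+1})$. They also bounded the error on the control by $\mO(\|y_0\|_Y^{(p+1)/2})$. In \cite{BKP18}, again for stabilizable parabolic systems, they proved that $\mV$ is infinitely differentiable near the origin and raised the last exponent to $p$. These estimates hold on a ball of $Y$ whose radius is not quantified and may depend on $p$.

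Our goal is to remove the structural hypotheses and to quantify the domain of validity. Let $\frac12\|z\|_X^2$ be the optimal cost of the linearized problem with initial state $z$, and let $X$ be the space on which it is finite. Our standing assumption is that $N_jy+B_j\in X$ for all $y\in Y$ and all $j$. There is then a constant $\kappa>0$ with $\sum_j\|N_jy\|_X^2\le\kappa^2\|y\|_Y^2$, and we set
\[
R=\frac{\sqrt\alpha}{4\kappa}.
\]
We prove that for all $p\ge2$ and all $y_0$ with $\theta:=\|y_0\|_X/R<1$,
\begin{equation}\label{eq:intro}
|\mV(y_0)-\mV_p(y_0)|\le\frac{6}{5(p+1)}\,\frac{\theta^{p-1}}{1-\theta}\,\|y_0\|_X^2.
\end{equation}
The semigroup need not be analytic, no compactness is used, and the linearization need not be exponentially stabilizable. For diagonal systems with $B=0$, the standing assumption is necessary for convergence on a ball of $X$, and with the best $\kappa$ the radius of convergence is at most $2R$.

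For $\theta<3/4$, we further prove that the excess cost of the polynomial feedback laws tends to zero geometrically in $p$. Under a second assumption, which holds if the linearization is exponentially stabilizable or if $B=0$, this is true for the static laws $\bu_p$. For fixed $p$, their excess cost is then $\mO(\|y_0\|_X^{2p})$, and the exponent is sharp. Without the second assumption, we let the degree grow logarithmically in time.

The result is stronger also for the systems of \cite{BKP19}, for which $X=V^*$. For $\alpha\le1$, the ball of $Y$ is replaced by a set $\{\|y_0\|_{V^*}<c\sqrt\alpha\}$ with $c$ independent of $p$ and $\alpha$. This set contains states of arbitrarily large norm in $Y$. In \cite[Remark 5]{BKPnum}, the radius of convergence was expected to shrink as $\alpha\to0$. We find that in this class it shrinks at most like $\sqrt\alpha$, and that this rate occurs. For the Fokker-Planck equation on a bounded interval, the set of all probability measures is bounded in $X$, which gives a global result for large enough $\alpha$.

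We briefly describe other related work. In finite dimensions, the power series method and its local convergence go back to \cite{Alb61,Luk69}. The region of convergence is expressed in \cite{SA20} through the growth of the computed coefficients, and exponential convergence for scalar systems is studied in \cite{ESM26}. Infinite-dimensional expansions are also treated in \cite{BKPns} for the Navier-Stokes equations and in \cite{Kre20}. The work \cite{BKP18} allows for partial observation of the state, which we do not.

Several of our tools are known. The space of finite-cost states, normed by the optimal cost, comes from linear-quadratic theory \cite{DPD92,OS08,OS14}. Deducing global optimality from a bound on the multiplier is an idea used in \cite{ADH16} for semilinear elliptic problems. The completion of squares behind the feedback estimates is classical and is also used in \cite{BKP19}. Our main step is to write \eqref{eq:P} as the search for a point of least norm on a quadric in a Hilbert space. The quadric depends on the data in such a way that only $\kappa/\sqrt\alpha$ enters the estimates.

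The exposition proceeds as follows. Section \ref{sec:prelim} introduces $X$ and the assumptions. In Section \ref{sec:opt} we construct the optimal control, and in Section \ref{sec:HJB} we derive the Hamilton-Jacobi-Bellman (HJB) and Lyapunov equations. Section \ref{sec:cl} deals with the closed-loop system. The main results, Theorems \ref{thm:value} and \ref{thm:feedback}, are proved in Section \ref{sec:main}, together with their sharpness. Section \ref{sec:appl} contains the applications.

\section{Analytical preliminaries}\label{sec:prelim}

\subsection{State equation and finite-cost space}

Let $Z\cong\mD(A^*)^*$ be the extrapolation space of $A$. The semigroup extends to $Z$, where its generator, still denoted by $A$, has domain $Y$ \cite[Section II.5]{EN00}. We take $B_j\in Z$ and $N_j\in\mL(Y,Z)$, and for $u\in\R^m$ we write
\[
Bu=\sum_jB_ju_j,\qquad N(y)u=\sum_ju_jN_jy,\qquad G(y)=N(y)+B.
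\]
Given $z\in Z$ and a locally integrable $Z$-valued function $g$, a solution of $\dot y=Ay+g$, $y(0)=z$ is a function $y\in L^2_{\rm loc}([0,\infty);Y)$ with $y(t)=z+\int_0^t(Ay+g)\dd s$ in $Z$. It is continuous in $Z$ and is given by the variation-of-constants formula.

We work in the Hilbert space
\[
H=L^2(0,\infty;Y)\times L^2(0,\infty;\R^m),\qquad \|(y,u)\|_H^2=\int_0^\infty\big(\|y\|_Y^2+\alpha|u|^2\big)\dd t.
\]
A pair $x=(y,u)\in H$ is \emph{feasible for $y_0\in Z$} if it solves \eqref{eq:state}. Its cost is $\mJ(x)=\frac12\|x\|_H^2=\int_0^\infty\ell(y,u)\dd t$, where $\ell(y,u)=\frac12\|y\|_Y^2+\frac\alpha2|u|^2$. The value $\mV(y_0)\in[0,\infty]$ is the infimum of $\mJ$ over the feasible pairs.

Let $L\subset H$ be the set of pairs solving $\dot y=Ay+Bu$ for some initial value in $Z$. Averaging $y(0)=y(t)-\int_0^t(Ay+Bu)\dd s$ over $t\in(0,1)$ shows that $x\mapsto y(0)$ is bounded from $L$ to $Z$. Hence $L$ and $L_0=\{x\in L:y(0)=0\}$ are closed subspaces. We denote by $P$ the orthogonal projection of $H$ onto $L_0^\perp$, and we set
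\[
X=\{y(0):(y,u)\in L\}.
\]
For $z\in X$, the pairs of $L$ starting from $z$ form an affine space $Ez+L_0$ with a unique $Ez\in L\cap L_0^\perp$. Thus $Ez$ is the optimal pair of the linearized problem. With the norm $\|z\|_X=\|Ez\|_H$, the space $X$ is a Hilbert space continuously embedded in $Z$, and $E\colon X\to H$ is a linear isometry.

Throughout the article we assume that
\begin{equation}\label{H1}\tag{H1}
B_j\in X\quad\text{and}\quad N_jY\subset X\qquad\text{for }j=1,\dots,m.
\end{equation}
By the closed graph theorem, there is $\kappa>0$ with $\sum_j\|N_jy\|_X^2\le\kappa^2\|y\|_Y^2$. We fix such a constant and set $R=\sqrt\alpha/(4\kappa)$. Note that $\|N(y)u\|_X\le\kappa\|y\|_Y|u|$. The adjoints $B^*$, $N(y)^*$, $G(y)^*$, the norm $\|B\|$, and all gradients refer to the inner product of $X$. The following condition is used only where it is mentioned:
\begin{equation}\label{H2}\tag{H2}
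\text{there is $\beta\ge0$ such that }\ \|B\|\,\|z\|_X\le\beta\sqrt\alpha\,\|z\|_Y\ \text{ for all }z\in X\cap Y.
\end{equation}

\begin{remark}\label{rem:H}
If $B=0$, then \eqref{H2} holds with $\beta=0$. If $B_j\in Y$ and $(A,B)$ is exponentially stabilizable, then $Y$ is continuously embedded in $X$, so that \eqref{H2} holds. In this case $\|z\|_X^2=\langle\Pi z,z\rangle_Y$ for $z\in Y$, where $\Pi$ is the Riccati operator. If moreover $N_j\in\mL(Y)$, then \eqref{H1} holds, and any $\kappa>0$ with $\kappa^2\ge\|\sum_jN_j^*\Pi N_j\|_{\mL(Y)}$ can be used (here with adjoints in $Y$). This covers, for instance, stabilizable wave and delay equations with bounded control operators.
\end{remark}

\subsection{The nonhomogeneous linear equation}

Let $\tau_s$ be the right shift by $s\ge0$ on $H$, with extension by zero. Its adjoint $\tau_s^*$ is the left shift. For $f\in L^1(0,\infty;X)$ we define the Bochner integral
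\[
Kf=\int_0^\infty\tau_sEf(s)\dd s\in H,\qquad\text{so that}\quad\|Kf\|_H\le\|f\|_{L^1(0,\infty;X)}.
\]

\begin{lemma}\label{lem:K}
Let $f\in L^1(0,\infty;X)$.
\begin{enumerate}
\item A pair $x=(y,u)\in H$ solves $\dot y=Ay+Bu+f$, $y(0)=z$, if and only if $z\in X$ and $P(x-Kf)=Ez$. In this case, $y\in C([0,\infty);X)$ and $\|y(t)\|_X\to0$ as $t\to\infty$.
\item For $\lambda=(\lambda_y,\lambda_u)\in L_0^\perp$, the function $\pi_\lambda(t)=E^*\tau_t^*\lambda\in X$ is bounded and continuous, and
\[
\langle\lambda,Kf\rangle_H=\int_0^\infty\langle\pi_\lambda,f\rangle_X\dd t,\qquad \alpha\lambda_u=-B^*\pi_\lambda.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For each $T>0$, the operator $(y,u)\mapsto y-\int_0^{\cdot}(Ay+Bu)\dd s$ is bounded from $H$ to $L^2(0,T;Z)$. It maps $\tau_sEf(s)$ to $\mathbf 1_{(s,\infty)}f(s)$, and hence $Kf$ to $\int_0^\cdot f\dd s$. So $Kf$ solves the equation with initial value $0$. Therefore $x$ solves it with initial value $z$ exactly when $z\in X$ and $x-Kf\in Ez+L_0$. This is the stated equivalence. Applied to $\tau_t^*x$, it gives $y(t)\in X$ and
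\[
Ey(t)=P\big(\tau_t^*x-Kf(t+\cdot)\big).
\]
The right-hand side is continuous in $t$ and tends to $0$.

The first identity in part 2 follows from the definition of $K$. For $v\in L^1\cap L^2(0,\infty;\R^m)$, the pair $(0,v)$ solves the equation with $f=-Bv$ and $z=0$. Thus $P((0,v)+KBv)=0$. Taking the inner product with $\lambda$ gives $\int_0^\infty(\alpha\lambda_u+B^*\pi_\lambda)\cdot v\dd t=0$, which proves the second identity.
\end{proof}

We set $W_T=C([0,T];X)\cap L^2(0,T;Y)$, normed by the sum of the two norms. The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:sg}
The semigroup $e^{tA}$ restricts to a $C_0$-semigroup on $X$, whose generator is the restriction of $A$ to a subspace $\mD_X\subset X\cap Y$. The operator $A_\Pi=A-\frac1\alpha BB^*$ with domain $\mD_X$ generates a semigroup on $X$ with $e^{tA_\Pi}z\to0$ as $t\to\infty$, for all $z\in X$. For $z\in X$ and $g\in L^1(0,T;X)$, the equation $\dot y=Ay+g$, $y(0)=z$ has a unique solution on $[0,T]$, and
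\begin{equation}\label{eq:WT}
\|y\|_{W_T}\le C_T\big(\|z\|_X+\|g\|_{L^1(0,T;X)}\big),
\end{equation}
where $C_T$ is nondecreasing in $T$.
\end{lemma}

In particular, a control $u\in L^2(0,\infty;\R^m)$ determines at most one solution of \eqref{eq:state}. Indeed, the difference $d$ of two solutions satisfies $\|d\|_{W_T}\le C_T\kappa\|u\|_{L^2(0,T)}\|d\|_{W_T}$. It therefore vanishes for small $T$, and then everywhere by iteration.

\subsection{Holomorphic mappings}

We use three classical facts about complex Banach spaces.
\begin{itemize}
\item \emph{Earle-Hamilton theorem} \cite{EH70}. Let $\mathcal U$ be bounded, open, and connected, and let $\Phi\colon\mathcal U\to\mathcal U$ be holomorphic, with $\Phi(\mathcal U)$ at positive distance from the complement of $\mathcal U$. Then $\Phi$ has a unique fixed point, and the iterates of every point converge to it.
\item \emph{Vitali's theorem} \cite[Chapter III]{HP57}. The pointwise limit of a uniformly bounded sequence of holomorphic mappings is holomorphic.
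\item \emph{Cauchy's estimates} \cite[Chapter III]{HP57}. A holomorphic mapping $h$ on the ball $\{\|z\|<R\}$, bounded by $M$, is the sum of a series of continuous homogeneous polynomials $h_k$ of degree $k$, with $\|h_k(z)\|\le M(\|z\|/R)^k$.
\end{itemize}
Complexified Hilbert spaces carry their Hermitian norms, whereas $\langle\cdot,\cdot\rangle$ is extended bilinearly. The inequality defining $\kappa$ and the bounds on $E$, $K$, and $P$ are unchanged by complexification.

\section{Properties of the optimal control}\label{sec:opt}

For $x=(y,u)$ and $x'=(y',u')$ in $H$, and for $\lambda\in H$, we define $Q(x,x')\in L_0^\perp$ and a symmetric operator $M_\lambda$ on $H$ by
\[
Q(x,x')=\tfrac12PK\big(N(y)u'+N(y')u\big),\qquad\langle M_\lambda x,x'\rangle_H=2\langle\lambda,Q(x,x')\rangle_H.
\]
The Cauchy-Schwarz inequality gives $\|N(y)u'+N(y')u\|_{L^1(0,\infty;X)}\le\kappa\alpha^{-1/2}\|x\|_H\|x'\|_H$. Hence, for real or complex arguments,
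\begin{equation}\label{eq:Q}
\|Q(x,x')\|_H\le\frac{\|x\|_H\|x'\|_H}{8R},\qquad\|M_\lambda x\|_H\le\frac{\|\lambda\|_H\|x\|_H}{4R}.
\end{equation}
By Lemma \ref{lem:K}, a pair $x\in H$ is feasible for $z$ if and only if $z\in X$ and
\begin{equation}\label{eq:quadric}
Px-Q(x,x)=Ez.
\end{equation}
In particular, $\mV=+\infty$ outside $X$. We first compare the sublevel sets of $\mV$ with the balls of $X$.

\begin{lemma}\label{lem:level}
For $0\le r\le\frac34R$ and $z\in X$,
\[
\|z\|_X\le r\quad\Longrightarrow\quad\mV(z)\le\tfrac{81}{128}r^2\quad\Longrightarrow\quad\|z\|_X\le\tfrac54r.
\]
\end{lemma}

\begin{proof}
Let $\xi=\frac98r$, so that $\xi^2/(8R)\le r/8$. If $\|z\|_X\le r$, then $x\mapsto Ez+Q(x,x)$ maps the closed ball of radius $\xi$ of $L_0^\perp$ into itself, with Lipschitz constant $\xi/(4R)<1$. Its fixed point satisfies \eqref{eq:quadric}, so $\mV(z)\le\xi^2/2=\frac{81}{128}r^2$. Next, every feasible pair satisfies $\|z\|_X\le\|x\|_H+\|x\|_H^2/(8R)$. If $\mV(z)\le\xi^2/2$, a minimizing sequence thus gives $\|z\|_X\le\xi+r/8=\frac54r$.
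\end{proof}

We now solve the optimality system for the constraint \eqref{eq:quadric}, allowing complex initial states.

\begin{proposition}\label{prop:fix}
There is a holomorphic mapping $z\mapsto(x(z),\lambda(z))\in H_{\mathbb C}^2$ on the ball $\{z\in X_{\mathbb C}:\|z\|_X<R\}$, real for real $z$, such that
\begin{equation}\label{eq:KKT}
Px-Q(x,x)=Ez,\qquad x+M_\lambda x=\lambda,\qquad P\lambda=\lambda.
\end{equation}
Moreover, $\|\lambda(z)-Ez\|_H\le\frac65R$, and $\lambda(z)-Ez=\mO(\|z\|_X^2)$ as $z\to0$.
\end{proposition}

\begin{proof}
Let $\mathcal U=\{(x,\lambda)\in H_{\mathbb C}^2:\|x\|_H<\frac85R,\ \|\lambda\|_H<\frac{11}5R\}$. Consider the polynomial mapping
\[
\Phi_z(x,\lambda)=\Big(Ez+Q(x,x)-(I-P)M_\lambda x,\ \ Ez+Q(x,x)+PM_\lambda x\Big).
\]
On $\mathcal U$, estimate \eqref{eq:Q} gives $\|Q(x,x)\|_H\le\frac8{25}R$ and $\|M_\lambda x\|_H\le\frac{22}{25}R$. The vectors $Ez+Q(x,x)$ and $(I-P)M_\lambda x$ are orthogonal. The first component of $\Phi_z$ therefore has norm at most
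\[
\frac{\sqrt{33^2+22^2}}{25}R=\frac{\sqrt{1573}}{25}R<\frac85R.
\]
The second component has norm at most $\|z\|_X+\frac65R<\frac{11}5R$. By the Earle-Hamilton theorem, the iterates $\Phi_z^n(0,0)$ converge to the unique fixed point $(x(z),\lambda(z))$ in $\mathcal U$. These iterates are uniformly bounded polynomials in $z$, real for real $z$. Their limit is thus holomorphic, and real for real $z$.

Applying $P$ to the first fixed-point equation gives the first relation in \eqref{eq:KKT}. The difference of the two equations gives the second relation, and the second equation gives the third. Finally, $\lambda-Ez=Q(x,x)+PM_\lambda x$. This vector has norm at most $\frac65R$, and it is $\mO(\|z\|_X^2)$ because $x(0)=\lambda(0)=0$.
\end{proof}

\begin{proposition}\label{prop:opt}
Let $z\in X$ with $\|z\|_X<R$, and let $\bar x=(\bar y,\bar u)=x(z)$ and $\lambda=\lambda(z)$. Then $\bar x$ is the unique solution of \eqref{eq:P} for $y_0=z$. Every pair $x$ feasible for $z$ satisfies
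\begin{equation}\label{eq:growth}
\tfrac9{40}\|x-\bar x\|_H^2\le\mJ(x)-\mV(z)\le\tfrac{31}{40}\|x-\bar x\|_H^2.
\end{equation}
The value function is convex and real analytic on $\{\|z\|_X<R\}$, and
\begin{equation}\label{eq:grad}
\nabla\mV(z)=E^*\lambda=\pi_\lambda(0),\qquad\bar u(t)=-\tfrac1\alpha G(\bar y(t))^*\pi_\lambda(t)\quad\text{for a.e. }t>0.
\end{equation}
\end{proposition}

\begin{proof}
The Lagrangian
\[
x\mapsto\mJ(x)-\langle\lambda,Px-Q(x,x)\rangle_H=\tfrac12\langle(I+M_\lambda)x,x\rangle_H-\langle\lambda,x\rangle_H
\]
is quadratic, and it is stationary at $\bar x$ by \eqref{eq:KKT}. Hence, for every $z'\in X$ and every $x$ feasible for $z'$,
\begin{equation}\label{eq:exact}
\mJ(x)=\mJ(\bar x)+\langle E^*\lambda,z'-z\rangle_X+\tfrac12\big\langle(I+M_\lambda)(x-\bar x),x-\bar x\big\rangle_H.
\end{equation}
Since $\|\lambda\|_H\le\frac{11}5R$, we have $\|M_\lambda\|\le\frac{11}{20}$. The choice $z'=z$ gives optimality, uniqueness, and \eqref{eq:growth}. For $x=x(z')$ with $\|z'\|_X<R$, the last term of \eqref{eq:exact} is nonnegative, and it is $\mO(\|z'-z\|_X^2)$ as $z'\to z$. So $\mV$ is convex and differentiable on the ball, with gradient $E^*\lambda$. It is analytic because $\mV(z)=\frac12\langle x(z),x(z)\rangle_H$.

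Finally, we test $\bar x+M_\lambda\bar x=\lambda$ with pairs $(0,v)$. By part 2 of Lemma \ref{lem:K}, we obtain $\alpha\bar u+N(\bar y)^*\pi_\lambda=\alpha\lambda_u=-B^*\pi_\lambda$.
\end{proof}

For $p\ge2$ we can now define
\[
\mP_k(z)=\frac1{k!}D^k\mV(0)(z,\dots,z),\qquad\mV_p=\sum_{k=2}^p\mP_k,\qquad z\in X.
\]
Note that $\mV(0)=0$, $\nabla\mV(0)=0$, and $\mP_2(z)=\frac12\|z\|_X^2$. For $z\in X\cap Y$, we define the feedback laws
\[
\bu_p(z)=-\tfrac1\alpha G(z)^*\nabla\mV_p(z),\qquad\bu(z)=-\tfrac1\alpha G(z)^*\nabla\mV(z),
\]
the second one for $\|z\|_X<R$.

\section{Derivation of the HJB and Lyapunov equations}\label{sec:HJB}

From now on, $C$ denotes a constant that may change from line to line.

\begin{proposition}\label{prop:HJB}
For all $z\in\mD_X$ with $\|z\|_X<R$,
\begin{equation}\label{eq:HJB}
D\mV(z)Az+\tfrac12\|z\|_Y^2-\tfrac\alpha2|\bu(z)|^2=0.
\end{equation}
Moreover, if $u\in L^2(0,T;\R^m)$ and $y\in W_T$ solve \eqref{eq:state} and $\max_{[0,T]}\|y\|_X<R$, then
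\begin{equation}\label{eq:verif}
\mV(y(T))+\int_0^T\ell(y,u)\dd t=\mV(y_0)+\frac\alpha2\int_0^T|u-\bu(y)|^2\dd t.
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1:} behavior of the optimal pair at time $0$. Let $(\bar y,\bar u)=x(z)$, $g=G(\bar y)\bar u$, and $d=\bar y-z$. Then $\dot d=Ad+Az+g$ and $d(0)=0$, with $Az\in X$. By \eqref{eq:grad}, $\|g\|_X\le C(1+\|d\|_Y^2)$ almost everywhere. By \eqref{eq:WT}, the function $\sigma(t)=\|d\|_{L^2(0,t;Y)}$ satisfies $\sigma(t)\le C(t+\sigma(t)^2)$ for $t\le1$. Since $\sigma(t)\to0$ as $t\to0$, it follows that $\sigma(t)=\mO(t)$.

Again by \eqref{eq:grad},
\[
-\alpha\big(\bar u-\bu(z)\big)=N(d)^*\pi_\lambda+G(z)^*\big(\pi_\lambda-\pi_\lambda(0)\big).
\]
As $\pi_\lambda$ is continuous, the means over $(0,t)$ of $\|d\|_Y^2$ and of $|\bar u-\bu(z)|^2$ tend to $0$ as $t\to0$. So does the mean of $\|g-G(z)\bu(z)\|_X$. The variation-of-constants formula then yields
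\[
t^{-1}d(t)\to Az+G(z)\bu(z)\ \text{ in }X,\qquad t^{-1}\int_0^t\ell(\bar y,\bar u)\dd s\to\ell(z,\bu(z)).
\]

\emph{Step 2:} proof of \eqref{eq:HJB}. Feasible pairs can be concatenated, so the tails of an optimal pair are optimal. Thus $\mV(\bar y(t))-\mV(z)+\int_0^t\ell(\bar y,\bar u)\dd s=0$. We divide by $t$, let $t\to0$, and use $D\mV(z)G(z)v=-\alpha\,\bu(z)\cdot v$.

\emph{Step 3:} proof of \eqref{eq:verif}. Let $\dot y=Ay+g$, $y(0)=y_0$, with $\max_{[0,T]}\|y\|_X<R$. If $y_0\in\mD_X$ and $g\in C^1([0,T];X)$, then $y$ is a classical solution in $X$, and \eqref{eq:HJB} gives
\[
\mV(y(T))-\mV(y_0)=\int_0^T\Big(-\tfrac12\|y\|_Y^2+\tfrac\alpha2|\bu(y)|^2+D\mV(y)g\Big)\dd t.
\]
If $y_n\to y$ in $W_T$, then $\nabla\mV(y_n)\to\nabla\mV(y)$ uniformly on $[0,T]$, and so $\bu(y_n)\to\bu(y)$ in $L^2(0,T;\R^m)$. By \eqref{eq:WT} and density, the identity extends to $y_0\in X$ and $g\in L^1(0,T;X)$. It remains to take $g=G(y)u$ and to complete the square.
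\end{proof}

The polynomials $\mP_k$ can be computed recursively. Let $c_1(z)=B^*z$ and, for $i\ge2$, let $c_i(z)=B^*\nabla\mP_{i+1}(z)+N(z)^*\nabla\mP_i(z)$.

\begin{proposition}\label{prop:Lyap}
For $k\ge3$, $\mP_k$ is the unique continuous homogeneous polynomial of degree $k$ on $X$ such that for all $z\in\mD_X$,
\begin{equation}\label{eq:Lyap}
D\mP_k(z)A_\Pi z=\frac1\alpha\,c_1(z)\cdot N(z)^*\nabla\mP_{k-1}(z)+\frac1{2\alpha}\sum_{i=2}^{k-2}c_i(z)\cdot c_{k-i}(z).
\end{equation}
\end{proposition}

\begin{proof}
We replace $z$ by $sz$ in \eqref{eq:HJB}, for small $s$. The coefficient of $s^k$ gives $D\mP_k(z)Az=\frac1{2\alpha}\sum_{i=1}^{k-1}c_i(z)\cdot c_{k-i}(z)$. Moving $\frac1\alpha B^*z\cdot B^*\nabla\mP_k(z)$ to the left gives \eqref{eq:Lyap}, whose right-hand side involves only $\mP_2,\dots,\mP_{k-1}$. For $z\in\mD_X$, the difference of two solutions is constant along $t\mapsto e^{tA_\Pi}z$, and this trajectory tends to $0$. The difference therefore vanishes on $\mD_X$, and on $X$ by density.
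\end{proof}

Multiplied by $k!$, equation \eqref{eq:Lyap} is the generalized Lyapunov equation of \cite{BKP19} evaluated at $(z,\dots,z)$.

\section{Well-posedness of the closed-loop system}\label{sec:cl}

We consider the closed-loop system
\begin{equation}\label{eq:cl}
\dot y=Ay+G(y)\bu_p(y),\qquad y(0)=y_0.
\end{equation}
The proof of the following local result is given in the Appendix.

\begin{lemma}\label{lem:local}
For $p\ge2$ and $y_0\in X$, equation \eqref{eq:cl} has a unique maximal solution on an interval $[0,T^*)$, in the class of functions belonging to $W_T$ for all $T<T^*$. If $T^*<\infty$, then $\sup_{[0,T^*)}\|y\|_X+\|y\|_{L^2(0,T^*;Y)}=\infty$.
\end{lemma}

By concatenation, the lemma also holds when $p$ is a function of time that is piecewise constant, with finitely many jumps on bounded intervals. Global existence will be obtained together with the error estimates.

\section{Error estimates for the polynomial approximation}\label{sec:main}

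\subsection{Main results}

\begin{theorem}\label{thm:value}
Assume \eqref{H1} and let $R=\sqrt\alpha/(4\kappa)$. For every $y_0\in X$ with $\theta=\|y_0\|_X/R<1$, problem \eqref{eq:P} has a unique solution, and for all $p\ge2$,
\begin{align}
|\mV(y_0)-\mV_p(y_0)|&\le\frac6{5(p+1)}\,\frac{\theta^{p-1}}{1-\theta}\,\|y_0\|_X^2,\label{eq:main1}\\
\|\nabla\mV(y_0)-\nabla\mV_p(y_0)\|_X&\le\frac65\,\frac{\theta^{p-1}}{1-\theta}\,\|y_0\|_X.\label{eq:main2}
\end{align}
\end{theorem}

\begin{proof}
Existence and uniqueness were proved in Proposition \ref{prop:opt}. By Proposition \ref{prop:fix}, the mapping $h(z)=E^*\lambda(z)-z=E^*(\lambda(z)-Ez)$ is holomorphic on the complex ball of radius $R$ and bounded by $\frac65R$. For real $z$, it equals $\nabla\mV(z)-\nabla\mP_2(z)$ by \eqref{eq:grad}. Its homogeneous terms are therefore the $\nabla\mP_k$ with $k\ge3$, of degree $k-1$. Cauchy's estimates give
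\[
\|\nabla\mP_k(y_0)\|_X\le\tfrac65R\,\theta^{k-1}=\tfrac65\theta^{k-2}\|y_0\|_X.
\]
Summing over $k\ge p+1$ proves \eqref{eq:main2}. Integrating the series of $\nabla\mV$ along the segment $[0,y_0]$ gives
\[
\mV(y_0)-\mV_p(y_0)=\sum_{k\ge p+1}\frac1k\langle\nabla\mP_k(y_0),y_0\rangle_X,
\]
and \eqref{eq:main1} follows.
\end{proof}

\begin{theorem}\label{thm:feedback}
Assume \eqref{H1}. Let $\|y_0\|_X\le\frac34R$ and let $\bar x$ be the solution of \eqref{eq:P}.
\begin{enumerate}
\item Assume also \eqref{H2}. For $p\ge2$, set
\[
q=\frac{5\|y_0\|_X}{4R},\qquad\eta_p=\frac65\Big(\beta+\frac q4\Big)\frac{q^{p-1}}{1-q}.
\]
If $\eta_p<1$, then the solution $y_p$ of \eqref{eq:cl} is global, satisfies $\|y_p(t)\|_X\le\frac54\|y_0\|_X$, and tends to $0$ in $X$. The pair $x_p=(y_p,\bu_p(y_p))$ is feasible, and
\begin{equation}\label{eq:main3}
\mV(y_0)\le\mJ(x_p)\le\frac{\mV(y_0)}{1-\eta_p^2},\qquad\|x_p-\bar x\|_H^2\le\frac{3\eta_p^2}{1-\eta_p^2}\|y_0\|_X^2.
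\end{equation}
\item Without \eqref{H2}, assume that $\|y_0\|_X<\frac34R$, and fix $q$ with $\frac{5\|y_0\|_X}{4R}<q\le\frac{15}{16}$. There exist $p_0$ and $C$ such that the following holds for all $p\ge p_0$. The closed-loop system in which the degree at time $t$ is
\[
p(t)=p+\Big\lceil\frac{\log(1+t)}{\log(1/q)}\Big\rceil
\]
has a global solution, which tends to $0$ in $X$. The resulting pair $x$ is feasible, and
\[
\mJ(x)-\mV(y_0)\le Cq^{2p},\qquad\|x-\bar x\|_H\le Cq^p.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1:} error on the feedback law. Let $0<s<1$ and $z\in X\cap Y$ with $\|z\|_X\le sR$. We have $\|G(z)\|\le\kappa\|z\|_Y+\|B\|$ and $\kappa\|z\|_X/\sqrt\alpha\le s/4$. With \eqref{eq:main2}, we obtain for all $k\ge2$ that
\begin{equation}\label{eq:fb}
\sqrt\alpha\,|\bu_k(z)-\bu(z)|\le\frac65\,\frac{s^{k-1}}{1-s}\Big(\frac s4\|z\|_Y+\frac{\|B\|}{\sqrt\alpha}\|z\|_X\Big).
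\end{equation}

\emph{Step 2:} proof of part 1. Let $\eta(s)=\frac65(\beta+\frac s4)\frac{s^{p-1}}{1-s}$, and choose $s\in(q,1)$ with $\eta(s)<1$. Let $y$ be the maximal solution of \eqref{eq:cl} and let $u=\bu_p(y)$. As long as $\|y\|_X<sR$ on $[0,t]$, estimate \eqref{eq:fb} and \eqref{H2} give $\frac\alpha2|u-\bu(y)|^2\le\eta(s)^2\ell(y,u)$. By \eqref{eq:verif},
\begin{equation}\label{eq:lyapfun}
\mV(y(t))+\big(1-\eta(s)^2\big)\int_0^t\ell(y,u)\dd t'\le\mV(y_0).
\end{equation}
Lemma \ref{lem:level} with $r=\|y_0\|_X$ then gives $\|y(t)\|_X\le qR<sR$. By continuity, this bound and \eqref{eq:lyapfun} hold on all of $[0,T^*)$. Hence $T^*=\infty$ by Lemma \ref{lem:local}.

Letting $t\to\infty$ and then $s\downarrow q$ in \eqref{eq:lyapfun} proves feasibility and the first estimate in \eqref{eq:main3}. The state tends to $0$ by Lemma \ref{lem:K}. By \eqref{eq:growth} and Lemma \ref{lem:level},
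\[
\|x_p-\bar x\|_H^2\le\frac{40}9\,\frac{\eta_p^2}{1-\eta_p^2}\,\frac{81}{128}\|y_0\|_X^2,
\]
which implies the second estimate.

\emph{Step 3:} proof of part 2. Choose $r$ with $\|y_0\|_X<r<\frac45qR$. Let $(y,u)$ be the maximal closed-loop pair. Note that $q^{2p(t)}\le q^{2p}(1+t)^{-2}$. As long as $\|y\|_X<qR$, estimate \eqref{eq:fb} with $s=q$ gives
\[
\tfrac\alpha2|u-\bu(y)|^2\le C_1q^{2p}\big(\ell(y,u)+(1+t)^{-2}\big),
\]
where $C_1$ is independent of $p$ and $t$. By \eqref{eq:verif},
\[
\mV(y(t))+(1-C_1q^{2p})\int_0^t\ell(y,u)\dd t'\le\mV(y_0)+C_1q^{2p}.
\]
Since $\mV(y_0)\le\frac{81}{128}\|y_0\|_X^2$, we can choose $p_0$ such that for $p\ge p_0$, we have $C_1q^{2p}\le\frac12$ and the right-hand side is at most $\frac{81}{128}r^2$. Lemma \ref{lem:level} then gives $\|y(t)\|_X\le\frac54r<qR$. As in Step 2, the solution is global and tends to $0$, and
\[
\mJ(x)\le\frac{\mV(y_0)+C_1q^{2p}}{1-C_1q^{2p}}\le\mV(y_0)+Cq^{2p}.
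\]
The last estimate follows from \eqref{eq:growth}.
\end{proof}

\begin{remark}
In part 1 we have $q\le\frac{15}{16}$. Hence $\eta_p<1$ on the whole ball $\{\|y_0\|_X\le\frac34R\}$ as soon as $p\ge c(1+\log(1+\beta))$, for a numerical constant $c$. Since $\eta_p\le\eta_2$, a single smaller ball serves for all $p\ge2$. For fixed $p$ we have $\eta_p=\mO(\|y_0\|_X^{p-1})$, and therefore
\begin{equation}\label{eq:orders}
\mJ(x_p)-\mV(y_0)=\mO(\|y_0\|_X^{2p}),\qquad\|x_p-\bar x\|_H=\mO(\|y_0\|_X^p).
\end{equation}
\end{remark}

\subsection{Sharpness of the estimates}

We first examine the assumption, the norm, and the radius.

\begin{proposition}\label{prop:sharp}
Let $Y=\ell^2$ with canonical basis $(e_i)$, $m=1$, and $B=0$. Let $Ae_i=-a_ie_i$ and $N_1e_i=\gamma_ie_i$, where $a_i>0$ and $0<\sup_i|\gamma_i|/(1+a_i)<\infty$. Then \eqref{H1} holds if and only if $\kappa_*=\sup_i|\gamma_i|/\sqrt{2a_i}$ is finite, and $\kappa_*$ is then the best constant $\kappa$. If $\gamma_i\ne0$, the Taylor series of $\mV$ along $\R e_i$ diverges at $z\in\R e_i$ whenever
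\[
\|z\|_X>\frac{\sqrt\alpha}2\,\frac{\sqrt{2a_i}}{|\gamma_i|}.
\]
Thus it diverges at some point of every ball of $X$ centered at $0$ with radius greater than $\sqrt\alpha/(2\kappa_*)$. If \eqref{H1} fails, it diverges at some point of every such ball of positive radius.
\end{proposition}

\begin{proof}
We have $\|z\|_X^2=\sum_iz_i^2/(2a_i)$, which gives the first claim. The line $\R e_i$ is invariant under every control, and the scalar problem on this line satisfies \eqref{H1}. So $v(s)=\mV(se_i)$ is analytic near $0$. By \eqref{eq:HJB}, it solves $-a_isv'+\frac12s^2-\frac{\gamma_i^2}{2\alpha}s^2(v')^2=0$. The only root that is bounded near $0$ is
\[
v'(s)=\frac{s}{a_i+\sqrt{a_i^2+\gamma_i^2s^2/\alpha}}.
\]
Its Taylor series has radius $a_i\sqrt\alpha/|\gamma_i|$, and $\|se_i\|_X=|s|/\sqrt{2a_i}$.
\end{proof}

The choice $a_i=i^2$, $\gamma_i=i$ satisfies all the assumptions of \cite{BKP19}, with $X=V^*$ and $\kappa_*$ independent of $\alpha$. So the factor $\sqrt\alpha$ cannot be improved within that class. Nor can the norm of $V^*$ be replaced by any norm for which $\|e_i\|/\|e_i\|_{V^*}\to0$.

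\begin{proposition}
Let $Y=\R$, $m=1$, $A=0$, and $N_1=B_1=\alpha=1$. For every $p\ge2$, as $y_0\to0$,
\[
|\mV(y_0)-\mV_p(y_0)|\sim\frac{|y_0|^{p+1}}{p+1},\qquad\mJ(x_p)-\mV(y_0)\sim\frac{y_0^{2p}}{4p}.
\]
In particular, the exponents in \eqref{eq:main1} and \eqref{eq:orders} cannot be increased.
\end{proposition}

\begin{proof}
Here $\|z\|_X=|z|$, and \eqref{H1} and \eqref{H2} hold. Equation \eqref{eq:HJB} gives $\mV'(z)=z/(1+z)$ near $0$, which proves the first claim. It also gives $\bu(z)=-z$ and $\bu_p(z)=-z-(-z)^p$. By \eqref{eq:verif}, $\mJ(x_p)-\mV(y_0)=\frac12\int_0^\infty y_p^{2p}\dd t$. Since $\dot y_p=-y_p(1+\mO(y_p))$, a change of variables gives the second claim. By the upper bound in \eqref{eq:growth}, $\|x_p-\bar x\|_H\ge c|y_0|^p$ for some $c>0$ and all small $y_0$.
\end{proof}

\section{Stabilization of parabolic and Fokker-Planck equations}\label{sec:appl}

\subsection{Parabolic systems}

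The hypotheses of \cite{BKP19} include the following ones. The operator $A$ is associated with a bounded $V$-$Y$ coercive form on a Gelfand triple $V\subset Y\subset V^*$, and $[\mD(A^*),Y]_{1/2}=V$. Moreover, $N_j$ extends to an element of $\mL(Y,V^*)$, $B_j\in Y$, and $(A,B)$ is exponentially stabilizable.

\begin{corollary}
Under these hypotheses, $X=V^*$ with equivalent norms, and \eqref{H1} and \eqref{H2} hold. There is $c>0$ such that for all $\alpha\in(0,1]$, Theorems \ref{thm:value} and \ref{thm:feedback} apply to every $y_0$ with $\|y_0\|_{V^*}<c\sqrt\alpha$.
\end{corollary}

\begin{proof}
By duality, $V^*=[Y,Z]_{1/2}$. This is the space of initial values of functions in $L^2(0,1;Y)\cap H^1(0,1;Z)$ \cite[Chapter 1]{LM72}. Hence $X$ is continuously embedded in $V^*$.

Conversely, $A$ generates an analytic semigroup on $Z$ with domain $Y$. Therefore $\|e^{\cdot A}z\|_{L^2(0,1;Y)}+\|e^Az\|_Y\le C\|z\|_{V^*}$, see \cite[Part II, Chapter 1]{BDDM07}. We apply the zero control on $(0,1)$ and a fixed stabilizing feedback afterwards. This gives $\|z\|_X\le C\|z\|_{V^*}$, with $C$ independent of $\alpha\le1$. So \eqref{H1} holds with $\kappa$ independent of $\alpha\le1$, and \eqref{H2} follows from Remark \ref{rem:H}.
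\end{proof}

The solutions considered in \cite{BKP19} are solutions in our sense. By uniqueness of the state, the two value functions agree on $Y$. The polynomials agree as well, since a polynomial of degree at most $p$ that approximates $\mV$ up to $\mO(\|y_0\|_Y^{p+1})$ is unique. Since $\|y_0\|_X\le C\|y_0\|_Y$, the estimates \eqref{eq:main1} and \eqref{eq:orders} contain the main theorem of \cite{BKP19}.

\subsection{The Fokker-Planck equation}

Let $\Omega\subset\R^n$ be open and connected, possibly unbounded. Let $\rho_\infty$ be a positive continuous probability density on $\Omega$, and set $\mu=\rho_\infty\dd x$. For $\nu>0$ and a nonzero $b\in L^\infty(\Omega;\R^n)$, we consider
\begin{equation}\label{eq:FP}
\partial_t\rho=\nabla\cdot\big(\nu\rho_\infty\nabla(\rho/\rho_\infty)+u\rho b\big),
\end{equation}
with zero flux on the boundary. The equation of \cite{BKP19} corresponds to a bounded domain, a Gibbs density $\rho_\infty$, and a gradient field $b$.

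We take $y=\rho/\rho_\infty-1$ as the state, in the spaces
\[
Y=\Big\{y\in L^2(\mu):\int y\dd\mu=0\Big\},\qquad V=\{y\in Y:\nabla y\in L^2(\mu)\}.
\]
The weak form of \eqref{eq:FP} is \eqref{eq:state}, with $m=1$ and, for $\varphi\in V$,
\[
\langle Ay,\varphi\rangle=-\nu\int\nabla y\cdot\nabla\varphi\dd\mu,\qquad\langle N_1y+B_1,\varphi\rangle=-\int(y+1)\,b\cdot\nabla\varphi\dd\mu.
\]
For $z\in V^*$, let $\|z\|_{-1}=\sup\{\langle z,\varphi\rangle:\varphi\in V,\ \|\nabla\varphi\|_{L^2(\mu)}\le1\}$. An initial probability measure $\rho_0$ is represented by $y_0\colon\varphi\mapsto\int\varphi\dd\rho_0$, whenever this defines an element of $V^*$.

\begin{corollary}\label{cor:FP}
For \eqref{eq:FP}, the following statements hold.
\begin{enumerate}
\item Assumption \eqref{H1} holds with $\kappa=\|b\|_\infty/\sqrt{2\nu}$, and
\[
\frac{\|y_0\|_X}R\le\frac{2\|b\|_\infty}{\nu\sqrt\alpha}\,\|y_0\|_{-1}.
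\]
\item If $\|\varphi\|_Y\le C_P\|\nabla\varphi\|_{L^2(\mu)}$ on $V$, then \eqref{H2} holds with $\beta=C_P\|b\|_\infty/(2\nu\sqrt\alpha)$.
\item Let $\Omega$ be a bounded interval with $\Lambda^2:=\int_\Omega\rho_\infty^{-1}\dd x<\infty$, and let $\sqrt\alpha\ge4\Lambda\|b\|_\infty/\nu$. Then for every probability measure $\rho_0$ on $\overline\Omega$ and every $p\ge2$, the law $\bu_p$ steers the state to $0$ in $X$, and
\[
|\mV(y_0)-\mV_p(y_0)|\le2^{-p}\,\frac{\Lambda^2}\nu,\qquad\mJ(x_p)\le\frac{\mV(y_0)}{1-(5/8)^{2p-2}}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
The operator $A$ is self-adjoint and nonpositive. Using the zero control and the spectral theorem, we obtain
\[
\|z\|_X^2\le\int_0^\infty\|e^{tA}z\|_Y^2\dd t=\frac{\|z\|_{-1}^2}{2\nu}.
\]
By the Cauchy-Schwarz inequality, $\|N_1y\|_{-1}\le\|b\|_\infty\|y\|_Y$ and $\|B_1\|_{-1}\le\|b\|_\infty$. This proves part 1. Part 2 follows from $\|z\|_{-1}\le C_P\|z\|_Y$.

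In the situation of part 3, every $\varphi\in V$ is continuous on $\overline\Omega$ and vanishes somewhere. Thus $\|\varphi\|_\infty\le\int_\Omega|\varphi'|\dd x\le\Lambda\|\varphi'\|_{L^2(\mu)}$. Hence $\|y_0\|_{-1}\le\Lambda$, and we may take $C_P=\Lambda$. It follows that $\theta\le\frac12$, $q\le\frac58$, and $\beta\le\frac18$, so that $\eta_p\le\frac9{10}(5/8)^{p-1}$. We conclude with \eqref{eq:main1}, \eqref{eq:main3}, and $\|y_0\|_X^2\le\Lambda^2/(2\nu)$.
\end{proof}

\begin{remark}
Part 1 requires no spectral gap, and its constants depend neither on the dimension nor on $\rho_\infty$. It therefore applies to heavy-tailed densities on $\R^n$.

The state cost in \cite{BKP19} is $\|\rho-\rho_\infty\|_{L^2(\Omega)}^2=\int y^2\rho_\infty\dd\mu$. If $0<\rho_-\le\rho_\infty\le\rho_+$, it defines an equivalent Hilbert norm on $Y$. The same proof then multiplies the bounds on $\|y_0\|_X/R$ and on $\beta$ by $\rho_+/\sqrt{\rho_-}$. Part 3 remains true for this cost if the threshold for $\sqrt\alpha$ is multiplied by the same factor and the bound on $|\mV-\mV_p|$ by $\rho_+$.
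\end{remark}

\section{Conclusions}

The Taylor expansion of the value function has been shown to converge on an explicit ball of the finite-cost space, provided that the control vector fields take values in this space. The resulting feedback laws have been analyzed on three quarters of this ball. Three questions are left open. The best universal constant $c$ in the radius $c\sqrt\alpha/\kappa$ has only been located in $[\frac14,\frac12]$. Without \eqref{H2}, stabilization has not been proved for a degree that is constant in time. Costs with partial observation of the state have not been treated.

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma \ref{lem:sg}]
For $z\in X$, let $S(t)z\in X$ be the state of the pair $Ez$ at time $t$. Since $\tau_tL_0\subset L_0$, we have $\tau_t^*L_0^\perp\subset L_0^\perp$. The pair $\tau_t^*Ez$ thus lies in $L\cap L_0^\perp$ and starts from $S(t)z$, that is, $ES(t)z=\tau_t^*Ez$. So $S$ is a $C_0$-semigroup of contractions on $X$, and $S(t)z\to0$ as $t\to\infty$. Moreover, $\pi_{Ez}(t)=S(t)z$. By Lemma \ref{lem:K}, the control of the pair $Ez$ is $-\frac1\alpha B^*S(\cdot)z$.

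Let $\mD_X$ be the domain of the generator of $S$. Adding the bounded operator $\frac1\alpha BB^*$ to this generator yields a $C_0$-semigroup $\tilde S$ on $X$. Fix $T>0$ and $z\in X$, and set $y=\tilde S(\cdot)z$ and $f=\frac1\alpha\mathbf 1_{(0,T)}BB^*y$. For $t\le T$ we have $y(t)=S(t)z+\int_0^tS(t-s)f(s)\dd s$. By Fubini's theorem,
\[
Ez+Kf=\big(y,-\tfrac1\alpha B^*y\big)\quad\text{a.e. on }(0,T).
\]
Consequently, $\|y\|_{L^2(0,T;Y)}\le\|z\|_X+\|f\|_{L^1(0,T;X)}\le C_T\|z\|_X$. By Lemma \ref{lem:K}, $\dot y=Ay-\frac1\alpha BB^*y+f=Ay$ on $(0,T)$. Hence $\tilde S(t)z=e^{tA}z$.

If $z\in\mD_X$, then $t\mapsto e^{tA}z$ is differentiable at $0$ in $X$, and therefore in $Z$. So $z\in Y$, and the derivative is $Az$. The generator of $S$ is thus $A_\Pi$. Finally, \eqref{eq:WT} has been proved for $g=0$. The general case follows from the variation-of-constants formula and Minkowski's integral inequality.
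\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:local}]
Let $F(z)=-\frac1\alpha G(z)G(z)^*\nabla\mV_p(z)$. For $z,z'\in X\cap Y$ in a fixed bounded subset of $X$, and with $\omega=1+\|z\|_Y+\|z'\|_Y$, we have
\[
\|F(z)\|_X\le C(1+\|z\|_Y)^2,\qquad\|F(z)-F(z')\|_X\le C\omega\|z-z'\|_Y+C\omega^2\|z-z'\|_X.
\]
Given $\delta\in(0,1]$, choose $T\le\delta^2$ such that $\|e^{\cdot A}y_0\|_{L^2(0,T;Y)}\le\delta$. For $y,y'$ in the closed ball of $W_T$ with center $e^{\cdot A}y_0$ and radius $\delta$, we have $\|\omega\|_{L^2(0,T)}\le5\delta$. Therefore
\[
\|F(y)\|_{L^1(0,T;X)}\le C\delta^2,\qquad\|F(y)-F(y')\|_{L^1(0,T;X)}\le C\delta\|y-y'\|_{W_T},
\]
with $C$ independent of $\delta$. By \eqref{eq:WT}, the mapping $y\mapsto e^{\cdot A}y_0+\int_0^\cdot e^{(\cdot-s)A}F(y(s))\dd s$ is a contraction of this ball into itself when $\delta$ is small. Any solution lies in the ball once $T$ is small enough. This gives local existence and uniqueness, and hence a unique maximal solution.

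Suppose that $T^*<\infty$ and that $y$ is bounded in $X$ and lies in $L^2(0,T^*;Y)$. Then $F(y)\in L^1(0,T^*;X)$, so that $y\in W_{T^*}$ by Lemma \ref{lem:sg}. The solution can then be continued from $y(T^*)$, which contradicts maximality.
\end{proof}

\end{document}
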